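\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RK}{\mathcal R_K}

\title{Fit CATE $K$ Times: The Optimal Power of\\ Model-Assisted Randomization Tests\\ with a Black-Box Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomization test can use a model of the conditional average treatment effect (CATE) by splitting the sample, by refitting on simulated assignments, or by fitting without the assignments. We determine the best worst-case power that a finite-sample valid test can obtain from a given number of fits, when the learner is a black box that returns predictions at the observed covariates. The power results concern completely randomized panel experiments with $N$ units, Gaussian errors, known outcome means and a known lag profile. For series learners with $d\to\infty$ features of bounded kurtosis and $d^2=o(N)$, the optimal efficiency of a test with $\gamma d$ assignment-free fits, $0\le\gamma<1$, and $K$ unrestricted fits is exactly $(K+\gamma)/(K+1)$ at every fixed level. In particular, with one fit no test improves on splitting the sample in half, and $o(d)$ assignment-free fits add nothing. For general learners with a continuous learning curve, weak effects and exponentially small levels, the optimal evidence from $K$ fits is given by the largest $K$-step lower Riemann sum of the learning curve. For $K\ge2$ this second converse applies to tests that stay valid when the learner remembers earlier fits. We remove that restriction for series learners.
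\end{abstract}

\section{Introduction}

Treatment effects in a randomized experiment often vary across units and may average to nearly zero. A fitted CATE model can reveal such effects, and a randomization test can turn the fit into a $p$-value that is valid in finite samples. The difficulty is that a model trained on the realized assignments is already correlated with them under the null.

There are three common remedies. One can refit the model for each simulated assignment \citep{guo2025}, at a high computational cost. One can reserve some assignments for testing \citep{cox1975,zhanggao2025}, at a cost in power. Or one can fit without the assignments, as \citet{zheng2026} do by estimating the CATE up to sign from residual covariances. Their aim is to fit once and still avoid the loss from sample splitting. This leads to a question that no comparison of particular methods can settle: for a given number of fits, what is the largest power that any valid test can have?

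In this article, we answer that question for black-box learners. A test may train the learner on any subset of units and any artificial responses, choose each fit adaptively, and compute freely between fits. It sees the predictions at the observed covariates, and it must control the Type I error whatever the learner does. Power is evaluated in the worst case, in a Gaussian panel model with known outcome means and lag profile.

Our first result concerns series learners with $d$ features, where $d\to\infty$, $d^2=o(N)$ and the features satisfy a fourth-moment condition. With about $\gamma d$ assignment-free fits, $0\le\gamma<1$, and $K$ unrestricted fits, the optimal limiting power at level $\alpha$ is
\begin{equation}\label{eq:main}
\Phi\left(\delta\sqrt{\frac{K+\gamma}{K+1}}-z_{1-\alpha}\right).
\end{equation}
Here $\delta$ is the standardized signal, and $\Phi(\delta-z_{1-\alpha})$ is the classical benchmark for an analyst who knows the features. For $\gamma=0$ the optimum is attained by sequential splitting into $K+1$ equal folds. So the loss from a single split cannot be avoided by any other use of one fit.

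Our second result covers nonlinear learners. Let $r(t)<1$ be the squared correlation between the CATE and a fit trained on a fraction $t$ of the units, and let $\Lambda$ be the total signal, with $\log N\ll\Lambda\ll\sqrt N$. For continuous nondecreasing $r$, and under a fourth-moment condition, the largest value of $2\log(1/\alpha)$ at which $K$ fits guarantee detection is asymptotically $\Lambda$ times the largest area of $K$ rectangles under $r$. For $K\ge2$, the converse assumes validity for learners with memory. Sequential splitting has this property, and the assumption is not needed for series learners.

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:setup} defines the tests and the model. Sections~\ref{sec:fixed} and~\ref{sec:small} give the two results. Section~\ref{sec:disc} discusses their scope. The proofs are in Appendix~\ref{app}.

\section{Related work}\label{sec:related}

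The closest work is on model-assisted randomization tests. \citet{guo2025} study the refit test, and \citet{zhanggao2025} choose the split adaptively with repeated fits. \citet{zheng2026} show that an oracle version of their assignment-free test detects heterogeneity of size $N^{-1/4}$. These papers analyze specific procedures. We bound all procedures with a given budget of fits.

A second line of work recovers power lost to splitting. \citet{kim2024} quantify the factor $\sqrt2$ lost by a single split of a U-statistic, and \citet{chatterjee2025} study a martingale version. Sequential validation is due to \citet{luedtke2016} and \citet{wager2024}, and the latter names optimal in-sample validation as a goal for future work. For least squares with median-split contrasts, \citet{he2026} derive the fold weights $\sqrt k$ and a squared mean shift proportional to $K/(K+1)$ for the sequential test with $K$ fits. They also compare it with cross-fitting. Sequential combination of conditional randomization tests appears in \citet{zhangzhao2025}. Thus neither sequential splitting nor the fraction $K/(K+1)$ is new. Our contributions are the converse bounds, the exact value of assignment-free fits, and the matching characterization for general learning curves.

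A third line studies the limits of black-box access. \citet{kimbarber2023} and \citet{luo2024} bound the power of tests about an algorithm's stability or risk, and \citet{kania2026} treat fixed black-box predictions. Our proofs use the fact that a Wishart matrix stays Wishart after adaptive matrix--vector queries \citep{braverman2020}. That few queries cannot determine its rank was shown by \citet{swartworth2023}. We use the unknown rank as a nuisance parameter and find its least favourable value. The variance-padding step in Appendix~\ref{app:fixed-lower} is an idea from adaptive composition in Gaussian differential privacy \citep{smith2022}.

\section{Setup}\label{sec:setup}

We use the panel setting of \citet{zheng2026}. Unit $i\in[N]$ has covariates $X_i$, outcomes $Y_i\in\R^T$ and a treatment start time $A_i\in[T+1]$, with $T+1$ meaning never treated. The assignment $A$ is uniform over allocations with $N\pi_a$ units in cohort $a$, where $T$ and $\pi$ are fixed. The case $T=1$ is a two-arm trial. The sharp null $H_0$ states that no outcome depends on the assignment.

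Fix a mean function $\mu$ and a lag profile $b=(b_0,\dots,b_{T-1})$. Define the residual $R_i=Y_i-\mu(X_i)$ and the centered treatment path $u_a\in\R^T$ by
\[
(u_a)_t=\sum_{l=0}^{t-1}\bigl(\mathbf 1_{\{a=t-l\}}-\pi_{t-l}\bigr)b_l .
\]
Then $\sum_a\pi_au_a=0$. We assume that $b$ is scaled so that $\sum_a\pi_a\|u_a\|^2=1$. The pseudo-outcome of unit $i$ is $V_i=u_{A_i}^\top R_i$.

\subsection{Black-box tests}

A \emph{learner} is any measurable rule that maps a training set $\{(X_i,z_i):i\in I\}$ to a real function of the covariates. In one \emph{fit}, the analyst chooses $I\subseteq[N]$ and real responses $z_I$, and receives the fitted values at $X_1,\dots,X_N$. The analyst has no other access to the learner.

An \emph{$(m,K)$-test} has two stages. It first makes at most $m$ \emph{assignment-free} fits, chosen using $X$, $Y$, a random seed $U_0$ and earlier fitted values. It then makes at most $K$ \emph{unrestricted} fits, which may also depend on $A$ and on new randomness. Its decision may depend on everything it has seen. The test is \emph{valid} at level $\alpha$ if, for every learner and every value of $(X,Y,U_0)$,
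\begin{equation}\label{eq:valid}
\mathbb P_{H_0}(\text{reject}\mid X,Y,U_0)\le\alpha .
\end{equation}
It is \emph{valid under memory} if \eqref{eq:valid} also holds for learners whose output depends on their earlier training sets, as with warm starts.

A single split is a $(0,1)$-test, and $K$-fold cross-fitting uses $K$ unrestricted fits. The refit test with $B$ simulated assignments is a $(0,B+1)$-test. Its simulated fits count as unrestricted because it is not valid conditionally on them. When its regressions are run by the black box, the algorithm of \citet{zheng2026} is an $(m,0)$-test with $m=T+T(T+1)/2$.

\subsection{Sequential splitting}

Divide the units into fixed folds $B_0,\dots,B_K$. For $k\ge1$, let $h_k$ be the fit to the pseudo-outcomes in $B_0\cup\dots\cup B_{k-1}$, and set
\[
S_k=\sum_{i\in B_k}h_k(X_i)(u_{A_i}-\bar u_k)^\top R_i ,
\]
where $\bar u_k$ is the average of $u_{A_i}$ over $B_k$. Let $p_k$ be the upper-tail $p$-value of $S_k$ when the assignments are permuted within $B_k$, with $h_k$ held fixed and ties broken by an independent uniform variable. For fixed weights $w_k\ge0$ with $\sum_kw_k^2=1$, the \emph{sequential test} rejects when
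\begin{equation}\label{eq:seq}
\sum_{k=1}^Kw_k\Phi^{-1}(1-p_k)\ge z_{1-\alpha}.
\end{equation}

\begin{proposition}\label{prop:valid}
The sequential test is valid under memory. The same holds, for any number of folds, whenever each $h_k$ depends on $A$ only through the assignments in earlier folds.
\end{proposition}

\subsection{Outcome model}

Validity needs no model. To study power, we assume that
\begin{equation}\label{eq:model}
R_i=f(X_i)\,u_{A_i}+\epsilon_i,\qquad \epsilon_i\sim N(0,I_T),
\end{equation}
where the $X_i$ are i.i.d.\ from $P_X$, the $\epsilon_i$ are i.i.d., and $X$, $A$ and $\epsilon$ are independent. This is the additive model of \citet{zheng2026} with lag-$l$ CATE $f(x)b_l$. As in their power analysis, $\mu$ is the true mean and the lag profile is known. Norms and inner products of functions are taken in $L^2(P_X)$, and the total signal is
\[
\Lambda=N\|f\|^2 .
\]
An \emph{instance} consists of $P_X$, $f$ and a learner. A function $h$ has \emph{kurtosis at most $\kappa$} if $\E h(X)^4\le\kappa\|h\|^4$, where $\kappa\ge3$. Instances and $\kappa$ may vary with $N$, while $K$ is fixed. A test may depend on the parameters of a class of instances, but not on the instance itself.

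\section{Optimal power at a fixed level}\label{sec:fixed}

In a \emph{series instance}, the learner has features $\phi(x)\in\R^d$ with $\E\phi(X)\phi(X)^\top=I_d$, and every linear combination of them has kurtosis at most $\kappa$. The learner returns the orthogonal series estimator
\[
x\mapsto\frac1{|I|}\sum_{i\in I}z_i\,\phi(X_i)^\top\phi(x),
\]
and it is correctly specified: $f=\phi^\top\theta$. Gaussian features have $\kappa=3$. Features with $\|\phi(x)\|^2\le Cd$, such as Fourier bases, have $\kappa=O(d)$. We consider the detection boundary,
\begin{equation}\label{eq:local}
d\to\infty,\qquad \frac{\kappa d^2}{N}\to0,\qquad \frac{\Lambda}{\sqrt{2d}}\to\delta\in(0,\infty).
\end{equation}

\begin{theorem}[Optimal power]\label{thm:fixed}
Fix $\alpha\in(0,1)$ and $K\ge0$. Consider series instances satisfying \eqref{eq:model} and \eqref{eq:local}, and let $m/d\to\gamma\in[0,1)$. Write $\beta_{K,\gamma}$ for the value in \eqref{eq:main}.
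\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, there are valid $(m,K)$-tests whose limiting power is at least $\beta_{K,\gamma}-\varepsilon$ along every such sequence of instances. For $K\ge1$, the sequential test with equal folds and $w_k\propto\sqrt k$ has limiting power $\beta_{K,0}$.
\item[(ii)] For every sequence of valid $(m,K)$-tests, there is such a sequence of instances, with Gaussian features, along which the limit superior of the power is at most $\beta_{K,\gamma}$.
\end{enumerate}
\end{theorem}

We call $(K+\gamma)/(K+1)$ the optimal efficiency. Efficiency one corresponds to the chi-square test with known features \citep{ingster2003}. For given $d$ and $f$, the parameter $\delta$ is proportional to $N$. Limiting the number of fits therefore multiplies the required sample size by $\{(K+1)/(K+\gamma)\}^{1/2}$. For $\gamma=0$, this factor is $1.41$ with one fit, $1.15$ with three, and $1.05$ with nine. No valid use of the same number of fits does better, whether it relies on cross-fitting, added noise, adaptive splits or simulated assignments.

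With $K=0$ and $m=o(d)$, no valid test has worst-case power above $\alpha$ in the limit. This does not conflict with \citet{zheng2026}. Under \eqref{eq:local}, $\|f\|$ is of order $d^{1/4}N^{-1/2}$, far below their scale $N^{-1/4}$. A single split detects these effects. Assignment-free fits do help once $m$ is of order $d$. The test in part (i) runs them on pure noise, which reveals a random $m$-dimensional subspace of the learner's features. The analyst can then refit within that subspace without calling the learner.

The following calculation explains part (ii) when $m=0$. A fit multiplies a vector by the Gram matrix of the features. In suitable units, a treatment effect shifts this matrix by $vv^\top$, where $v=V/\|V\|$. Under the null, a learner with a few more features shifts it by $cI$, and the test must be valid for that learner too. Suppose the $K$ response vectors span a space that contains a fraction $t$ of $\|v\|^2$. On the rows and columns that the fits reveal, the squared distance between the two shifts is
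\[
2t-t^2-2ct+Kc^2\le(1-c)^2+Kc^2 .
\]
At $c=1/(K+1)$ the right side equals $K/(K+1)$. The bound holds for every $t$, so choosing the fits adaptively cannot help.

\section{Optimal evidence for general learners}\label{sec:small}

We next allow nonlinear learners, and ask how small the level can be while the power still tends to one. Let $r:[0,1]\to[0,1)$ be continuous and nondecreasing. A sequence of instances has \emph{learning curve at least $r$} if $f$ has kurtosis at most $\kappa$ and the following holds. For each $t\in(0,1)$ and fixed sets $I$ with $|I|/N\to t$, the fit $h$ to $\{(X_i,V_i):i\in I\}$ has kurtosis at most $\kappa$ and satisfies
\[
\frac{\langle h,f\rangle}{\|h\|\,\|f\|}\ge\sqrt{r(t)}-o_p(1).
\]
The ratio is taken to be zero when $h=0$. Define the largest $K$-step lower Riemann sum,
\[
\RK(r)=\max_{0\le t_1\le\dots\le t_K\le t_{K+1}=1}\ \sum_{k=1}^K(t_{k+1}-t_k)\,r(t_k).
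\]
We consider levels $\alpha_N$ and signals with
\begin{equation}\label{eq:small}
\frac{\log N}{\Lambda}\to0,\qquad\frac{\kappa\Lambda^2}{N}\to0,\qquad\frac{2\log(1/\alpha_N)}{\Lambda}\to a\in(0,\infty).
\end{equation}

\begin{theorem}[Optimal evidence]\label{thm:curve}
Fix $K\ge1$. Consider instances that satisfy \eqref{eq:model} and \eqref{eq:small} and have learning curve at least $r$.
\begin{enumerate}
\item[(i)] If $a<\RK(r)$, the sequential test, with folds and weights depending only on $r$, $a$ and $K$, has power tending to one along every such sequence.
\item[(ii)] If $a>\RK(r)$, every sequence of $(0,K)$-tests that is valid under memory has power tending to zero along some such sequence. For $K=1$, ordinary validity suffices.
\end{enumerate}
\end{theorem}

With one fit, the threshold is $\max_t(1-t)r(t)$, which is the value of the best ordinary split. As $K$ grows, the threshold increases to $\int_0^1r(t)\,dt$. The learner used to prove part (ii) is built for that purpose. The next theorem shows that the ordinary series learner already forces the same bound for its own learning curve, without any appeal to memory.

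\begin{theorem}[Series learners]\label{thm:series}
Fix $K\ge1$. Consider series instances satisfying \eqref{eq:model} and \eqref{eq:small}, with $\Lambda/d\to\lambda\in(0,\infty)$. They have learning curve at least $r_\lambda(t)=\lambda t/(1+\lambda t)$, and
\[
\RK(r_\lambda)=1-\frac{K+1}{\lambda}\bigl\{(1+\lambda)^{1/(K+1)}-1\bigr\}.
\]
The maximum is attained at $1+\lambda t_k=(1+\lambda)^{k/(K+1)}$. If $a>\RK(r_\lambda)$, every sequence of valid $(0,K)$-tests has power tending to zero along some such sequence of instances with Gaussian features.
\end{theorem}

As $\lambda\to0$, the ratio $\RK(r_\lambda)/\int_0^1r_\lambda$ tends to $K/(K+1)$, in agreement with Theorem~\ref{thm:fixed}. For large $\lambda$, the optimal folds grow geometrically, and a single fit should use a fraction of about $\lambda^{-1/2}$ of the units.

\section{Discussion}\label{sec:disc}

In the models studied here, the trade-off between fits and power is known exactly, and sequential splitting is optimal when assignment-free fits are absent. One cannot fit a black box once and also keep the full power of the test. Each additional fit helps by a known amount, and a few fits recover most of the loss.

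The converse bounds are worst-case statements about black-box access. They do not apply to an analyst who can read the learner's features or hat matrix, or to effects large enough to be seen in the outcomes alone. Our power guarantees assume Gaussian errors, known means and a known lag profile, although the tests are valid without these assumptions. We do not know whether the memory condition in Theorem~\ref{thm:curve}(ii) can be dropped for every learning curve when $K\ge2$.

\appendix
\section{Technical proofs}\label{app}

Throughout, $s_i=\|u_{A_i}\|$. These numbers are bounded and satisfy $\sum_is_i^2=N$. In any fixed set containing a positive limiting fraction of the units, the cohort frequencies converge to $\pi$ in probability.

\subsection{Proof of Proposition~\ref{prop:valid}}

Condition on $X$, $Y$, $U_0$, the assignments and tie-breaking variables of the earlier folds, and the cohort counts in $B_k$. Then $h_k$ is fixed, even if the learner has memory, and the assignments in $B_k$ are uniformly arranged under $H_0$. Hence $p_k$ is uniform and independent of the earlier $p$-values. The sum in \eqref{eq:seq} is therefore exactly standard normal. \qed

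\subsection{Power of one fold}

\begin{lemma}\label{lem:fold}
Assume \eqref{eq:model}. Let $D\to\infty$ with $\kappa D^2=o(N)$ and $\Lambda=O(D)$. Let $B$ be a fixed fold of size $n\asymp N$. Let $\mathcal G$ be a $\sigma$-field that contains $A$ and is independent of $(X_i,\epsilon_i)_{i\in B}$. Let $h\ne0$ be $\mathcal G$-measurable, and let $h$ and $f$ have kurtosis at most $\kappa$. Write $p$ for the $p$-value of the fold and $\nu=\sqrt n\,\langle h,f\rangle/\|h\|$.
\begin{enumerate}
\item[(a)] If $\nu=O_p(1)$, then $\Phi^{-1}(1-p)=\nu+\xi+o_p(1)$, where $\xi\sim N(0,1)$ is independent of $\mathcal G$.
\item[(b)] If $\log N=o(D)$ and, for some $c>0$, $\nu\ge c\sqrt D$ with probability tending to one, then $\Phi^{-1}(1-p)\ge\{1-o_p(1)\}\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|h\|=1$, and write $h_i=h(X_i)$, $f_i=f(X_i)$ and $\tilde u_i=u_{A_i}-\bar u$. The matrix $\Omega_n=n^{-1}\sum_{i\in B}\tilde u_i\tilde u_i^\top$ converges in probability to $\sum_a\pi_au_au_a^\top$, which has trace one. The statistic is
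\[
S=\sum_{i\in B}h_if_i\,\tilde u_i^\top u_{A_i}+\sum_{i\in B}h_i\,\tilde u_i^\top\epsilon_i .
\]
Given $\mathcal G$, the first sum has mean $n\langle h,f\rangle\tr\Omega_n$. Its variance is $O(n\kappa\|f\|^2)=O(\kappa D)=o(n)$, by the Cauchy--Schwarz inequality. Given also the covariates, the second sum is centered normal with variance $\sum_ih_i^2\|\tilde u_i\|^2$. This variance is $n\{1+o_p(1)\}$, by Chebyshev's inequality and $\kappa=o(n)$. Let $\xi$ be the standardized second sum. Then
\begin{equation}\label{eq:S}
S/\sqrt n=\nu\{1+o_p(1)\}+\xi+o_p(1).
\end{equation}

For the permutation distribution, put $y_i=h_iR_i=h_i\epsilon_i+h_if_iu_{A_i}$. We have $\sum_i\|h_i\epsilon_i\|^4=O_p(\kappa n)$ and $\sum_ih_i^2f_i^2=O_p(\kappa D)$. Since $\kappa D^2=o(N)$, these bounds and Chebyshev's inequality give
\begin{equation}\label{eq:y}
\max_i\|y_i\|=o_p(\sqrt{N/D}),\qquad\bar y=o_p(1),\qquad n^{-1}\sum_iy_iy_i^\top=I_T+o_p(1).
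\end{equation}
The permuted statistic is a combinatorial sum with the doubly centered array $x_{ij}=(y_i-\bar y)^\top\tilde u_j$. Its variance is $\sigma^2=(n-1)^{-1}\sum_{i,j}x_{ij}^2=n\{1+o_p(1)\}$. By \citet{bolthausen1984}, its standardized distribution function is uniformly within $C\sum_{i,j}|x_{ij}|^3/(n\sigma^3)$ of $\Phi$. This is at most $C\max_{i,j}|x_{ij}|/\sigma=o_p(1)$. Together with \eqref{eq:S}, this proves (a).

For (b), draw labels $\tilde A_i$ independently from the cohort frequencies of the fold. They reproduce the observed counts with probability at least $(n+1)^{-(T+1)}$, because these are the most likely counts. On that event they are uniformly arranged. The independent terms $y_i^\top(u_{\tilde A_i}-\bar u)$ are centered and have total variance $n\{1+o_p(1)\}$. Since $\nu\le\sqrt\Lambda$, equations \eqref{eq:S} and \eqref{eq:y} give $S\max_i\|y_i\|=o_p(n)$. Bernstein's inequality now yields
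\[
\log p\le(T+1)\log(n+1)-\{1-o_p(1)\}\nu^2/2=-\{1-o_p(1)\}\nu^2/2 .
\]
Finally, $\Phi^{-1}(1-p)\sim\{2\log(1/p)\}^{1/2}$ as $p\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}(i)}

For a fixed set $I$ with $|I|\asymp N$, put $\hat\Sigma_I=|I|^{-1}\sum_{i\in I}s_i^2\phi(X_i)\phi(X_i)^\top$. By \eqref{eq:model},
\begin{equation}\label{eq:U}
U_I:=\sum_{i\in I}\phi(X_i)V_i=|I|\,\hat\Sigma_I\theta+|I|^{1/2}\hat\Sigma_I^{1/2}g_I,\qquad\|\hat\Sigma_I-I_d\|_{\rm op}=o_p(1).
\end{equation}
Here $g_I\sim N(0,I_d)$ is independent of $(X,A)$, and these vectors are independent for disjoint sets. The last assertion holds because, given $A$, the expected squared Frobenius distance of $\hat\Sigma_I$ from its mean is $O(\kappa d^2/|I|)$.

\paragraph{Assignment-free fits.}
If $\gamma=0$, omit this stage and put $H=O=0$ below. Otherwise, set aside $n_0=\lceil(N\kappa d^2)^{1/2}\rceil=o(N)$ pilot units. Fit the learner to them $m$ times, with independent standard normal responses. Let $\chi(x)\in\R^m$ collect the fitted functions. The analyst can compute, at the observed covariates,
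\[
\mathcal K(x,x')=\chi(x)^\top\Bigl\{n_0^{-1}\sum_{i\in\text{pilot}}\chi(X_i)\chi(X_i)^\top\Bigr\}^{+}\chi(x'),
\]
where $+$ denotes the pseudoinverse. Let $\hat\Sigma_0$ be the second-moment matrix of the pilot features. As above, $\|\hat\Sigma_0-I_d\|_{\rm op}=o_p(1)$. We can write $\chi(x)=n_0^{-1/2}G^\top\hat\Sigma_0^{1/2}\phi(x)$, with $G$ a standard Gaussian $d\times m$ matrix. Let the columns of $O$ be an orthonormal basis for the range of $G$. With probability tending to one, $\mathcal K(x,x')=\phi(x)^\top H\phi(x')$, where
\[
H=\hat\Sigma_0^{1/2}O(O^\top\hat\Sigma_0^2O)^{-1}O^\top\hat\Sigma_0^{1/2}.
\]
Thus $\|H-OO^\top\|_{\rm op}=o_p(1)$. Since $OO^\top$ projects onto a uniformly random $m$-dimensional subspace, $\theta^\top OO^\top\theta=\{\gamma+o_p(1)\}\|\theta\|^2$.

\paragraph{Unrestricted fits.}
Divide the remaining units into $K+1$ equal folds, and each fold into $J$ equal parts, up to rounding. For part $j\in\{0,\dots,J-1\}$ of fold $k\in\{0,\dots,K\}$, let $I$ be the union of the earlier folds and $I'$ the union of the earlier parts of fold $k$. Use the score
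\[
h_{kj}=|I|\times(\text{fit to the pseudo-outcomes in }I)+\sum_{i\in I'}\mathcal K(\cdot,X_i)V_i=\phi^\top(U_I+HU_{I'}),
\]
where the first term is zero for $k=0$. This needs only $K$ unrestricted fits. Combine the $p$-values of the parts as in \eqref{eq:seq}, with weights proportional to $(k+\gamma j/J)^{1/2}$. Proposition~\ref{prop:valid} gives validity. If $K=\gamma=0$, we simply reject with probability $\alpha$.

Put $t=(k+\gamma j/J)/(K+1)$, and suppose $t>0$. Since $\Lambda\to\infty$ and $\Lambda=o(d)$, equation \eqref{eq:U} gives
\[
\langle h_{kj},f\rangle=\Lambda\{t+o_p(1)\},\qquad\|h_{kj}\|^2=Nd\{t+o_p(1)\}.
\]
So the shift $\nu_{kj}$ in Lemma~\ref{lem:fold} converges to $[2\delta^2t/\{J(K+1)\}]^{1/2}$, which is proportional to the weight. Apply Lemma~\ref{lem:fold}(a) with $D=d$ to the parts in order. The successive variables $\xi$ are independent. The combined statistic is asymptotically normal with variance one and a positive mean whose square is
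\[
\sum_{k=0}^K\sum_{j=0}^{J-1}\frac{2\delta^2(k+\gamma j/J)}{J(K+1)^2}=\delta^2\,\frac{K+\gamma(1-1/J)}{K+1}.
\]
Taking $J$ large proves the first claim. Taking $\gamma=0$ and $J=1$ proves the second. \qed

\subsection{Random instances for the converse bounds}\label{app:hard}

Let $P_X$ be uniform on $[0,1)$, divided into $N^3$ equal cells. Write $c(x)$ for the cell of $x$ and $y(x)\in[0,1)$ for its relative position in that cell. Let $\Gamma$ be a measurable map that sends the uniform law to $N(0,I_d)$. Draw independent uniform shifts $\zeta^{(c)}$, one for each cell, and define
\[
\phi(x)=\Gamma\bigl(y(x)+\zeta^{(c(x))}\bmod1\bigr).
\]
For every value of the shifts, $\phi(X)\sim N(0,I_d)$. Draw $\theta$ independently of the shifts, and put $f=\phi^\top\theta$. Let $\Psi$ be the $N\times d$ matrix with rows $\phi(X_i)^\top$, and let $v=V/\|V\|$.

We use two reference laws for $(X,A,R,\Psi)$. Under $P$, the four components are independent, $X$ and $A$ have their usual laws, and $R$ and $\Psi$ have independent standard normal entries. So $H_0$ holds under $P$. Under $Q$, the triple $(X,A,R)$ has the same law as under $P$, and
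\begin{equation}\label{eq:Q}
\Psi=G+\sqrt N\,v\theta^\top ,
\end{equation}
where $G$ is standard Gaussian and $G$, $\theta$ and $(X,A,R)$ are independent.

\begin{lemma}\label{lem:reduce}
If $N\E\|\theta\|^4\to0$, the total variation distance between $Q$ and the law of $(X,A,R,\Psi)$ under \eqref{eq:model}, averaged over the random instance, tends to zero.
\end{lemma}

\begin{proof}
The $X_i$ lie in distinct cells with probability at least $1-1/N$. On that event $\Psi$ is standard Gaussian given $X$. So we may assume that $\Psi$ and $X$ are independent.

Condition on $A$ and $\theta$, and compare the model with the law in which $R$ is standard Gaussian and $\Psi=G+V\theta^\top$. For unit $i$, the two laws differ only in the pair formed by the component of $\phi(X_i)$ along $\theta$ and the component of $R_i$ along $u_{A_i}$. With $c=s_i\|\theta\|$, this pair is centered normal, with covariance matrices
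\[
\begin{pmatrix}1&c\\c&1+c^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+c^2&c\\c&1\end{pmatrix}.
\]
The Kullback--Leibler divergence is $c^4/2$, and its sum over units is $O(N\|\theta\|^4)$. Next replace $V$ by $\sqrt N v$. The divergence of this step is $\|\theta\|^2\,\E(\|V\|-\sqrt N)^2/2=O(\|\theta\|^2)$. Averaging over $\theta$ and applying Pinsker's inequality completes the proof.
\end{proof}

For series learners we take $\theta\sim N(0,\lambda I_d/N)$, with $\lambda$ bounded and $d^2=o(N)$. Lemma~\ref{lem:reduce} applies, and $|\Lambda/(\lambda d)-1|\le d^{-1/4}$ with probability tending to one. Hence any asymptotic upper bound on $Q(\text{reject})$ also bounds the power along some deterministic sequence of instances with $\Lambda\sim\lambda d$. Under $Q$, the columns of $\Psi$ are conditionally independent $N(0,I_N+\lambda vv^\top)$ vectors. Thus
\begin{equation}\label{eq:full}
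\frac{dQ}{dP}=(1+\lambda)^{-d/2}\exp(\eta\,v^\top Mv/2),\qquad M=\Psi\Psi^\top,\quad\eta=\frac{\lambda}{1+\lambda}.
\end{equation}

\paragraph{What the fits reveal.}
A fit returns $Mz$, where $z$ is $z_I/|I|$ padded with zeros. By linearity, we may apply the Gram--Schmidt procedure and assume that the queries are orthonormal. A redundant or unused query is replaced by a new direction chosen by a fixed rule, which only adds information.

For a subspace $E$, let $\mathcal W(n,E)$ be the law of $GG^\top$, where $G$ has $n$ independent standard Gaussian columns in $E$. Take a unit vector $q\in E$. Splitting the rows of $G$ along $G^\top q$ and its orthogonal complement gives the Bartlett decomposition
\begin{equation}\label{eq:bartlett}
GG^\top=(\rho q+\omega)(\rho q+\omega)^\top+W' .
\end{equation}
Here $\rho>0$ with $\rho^2\sim\chi^2_n$, the vector $\omega$ is standard Gaussian in $E\cap q^\perp$, and $W'\sim\mathcal W(n-1,E\cap q^\perp)$. The three are independent. The response $GG^\top q=\rho(\rho q+\omega)$ determines $(\rho,\omega)$ and nothing more. So \eqref{eq:bartlett} can be applied again to $W'$ with an adaptively chosen query, as in \citet{braverman2020}.

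Let $\mathcal F_0$ be generated by $X$, $A$, $R$, all seeds and the $m$ assignment-free responses. Let $E_0$ be the orthogonal complement of these $m$ queries, and put $n=d-m$. Under $P$, the matrix $M$ is the sum of an $\mathcal F_0$-measurable matrix and a conditionally $\mathcal W(n,E_0)$ matrix. The unrestricted queries $q_1,\dots,q_K\in E_0$ reveal pairs $(\rho_k,\omega_k)$. Given the past, $\rho_k^2\sim\chi^2_{n-k+1}$, and $\omega_k$ is an independent standard Gaussian vector in $E_k=E_0\cap\{q_1,\dots,q_k\}^\perp$. We call all of this information the transcript.

Let $c_k=v^\top q_k$, and let $e_k$ be the squared norm of the projection of $v$ on $E_k$. Both are known before the $k$th response, and $c_k^2=e_{k-1}-e_k$. Write $v^\top\omega_k=\sqrt{e_k}\,\zeta_k$ with $\zeta_k\sim N(0,1)$, using an auxiliary normal variable if $e_k=0$. The unrevealed part of $v^\top Mv$ is distributed as $e_K\chi^2_{n-K}$. Taking conditional expectations in \eqref{eq:full}, the likelihood ratio of $Q$ to $P$ on the transcript is
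\begin{equation}\label{eq:L}
L=L_0\,\frac{(1-\eta e_0)^{n/2}}{(1-\eta e_K)^{(n-K)/2}}\exp\Bigl\{\frac\eta2\sum_{k=1}^K(\rho_kc_k+\sqrt{e_k}\,\zeta_k)^2\Bigr\},
\end{equation}
where $L_0=\E_P(dQ/dP\mid\mathcal F_0)$.

\paragraph{A null with extra features.}
For an integer $\Delta\ge0$, let $P_\Delta$ be the experiment obtained from $P$ by replacing $M$ with $M+W''$, where $W''\sim\mathcal W(\Delta,E_0)$ is conditionally independent of everything else. The assignment-free responses do not change. The subspace $E_0$ depends only on $(X,R,U_0,\Psi)$, so $M+W''$ is independent of $A$. Conditionally on $(X,R,U_0,\Psi,W'')$, this matrix defines a fixed learner without memory. Validity therefore implies
\begin{equation}\label{eq:size}
P_\Delta(\text{reject})\le\alpha .
\end{equation}
The only change in the law of the transcript is that $\rho_k^2\sim\chi^2_{n+\Delta-k+1}$. The likelihood ratio of $P_\Delta$ to $P$ on the transcript is thus
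\begin{equation}\label{eq:LD}
L_\Delta=\prod_{k=1}^K\Bigl(\frac{\rho_k^2}2\Bigr)^{\Delta/2}\frac{\Gamma\{(n-k+1)/2\}}{\Gamma\{(n+\Delta-k+1)/2\}},
\end{equation}
where $\Gamma\{\cdot\}$ now denotes the gamma function.

\subsection{Proof of Theorem~\ref{thm:fixed}(ii)}\label{app:fixed-lower}

Take $\lambda=\delta\sqrt{2/d}$ and $\delta_1=\delta\sqrt{1-\gamma}$, so that $\eta\sqrt{n/2}\to\delta_1$. Put $c=1/(K+1)$ and $\Delta=\lfloor c\,\delta_1\sqrt{2n}\rfloor$. We work under $P_\Delta$, which agrees with $P$ on $\mathcal F_0$.

\paragraph{Step 1: the assignment-free fits.}
The first $m$ queries are independent of $A$. For such a unit vector $q$, consider the combinatorial sum $q^\top V=\sum_iq_i\,u_{A_i}^\top R_i$. Over the randomization of $A$, it has mean zero and variance at most $2\max_i\|R_i\|^2$. Since $\|V\|^2/N\to1$, it follows that $1-e_0=O_p(m\log N/N)=o_p(1)$.

Under $P$ we have $v^\top Mv\sim\chi^2_d$, so $\log(dQ/dP)$ converges in law to $N(-\delta^2/2,\delta^2)$. Moreover, for a $\chi^2_n$ variable $Z_n$ independent of $\mathcal F_0$,
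\[
\log\frac{dQ}{dP}-\log L_0=\frac{\eta e_0}2Z_n+\frac n2\log(1-\eta e_0)=\frac\eta2(Z_n-n)-\frac{\delta_1^2}2+o_p(1).
\]
The leading term is independent of $L_0$ and converges in law to $N(-\delta_1^2/2,\delta_1^2)$. Dividing characteristic functions gives
\begin{equation}\label{eq:L0}
\log L_0\xrightarrow{d}N(-\gamma\delta^2/2,\ \gamma\delta^2).
\end{equation}

\paragraph{Step 2: the unrestricted fits.}
Let $x_k=(\rho_k^2-n)/\sqrt{2n}$. By the quantile transform, $x_k=c\delta_1+\xi_k+o_p(1)$, where $\xi_k$ is exactly standard normal and independent of $\zeta_k$ and the past. We expand \eqref{eq:L}, using
\[
\sum_kc_k^2=e_0-e_K,\qquad\sum_k(c_k^4+2c_k^2e_k)=e_0^2-e_K^2 .
\]
The terms of order $n\eta$ cancel, and we obtain
\[
\log\frac L{L_0}=\delta_1\sum_k\bigl(c_k^2x_k+c_k\sqrt{2e_k}\,\zeta_k\bigr)-\frac{\delta_1^2}2\sum_k(c_k^4+2c_k^2e_k)+o_p(1).
\]
Stirling's formula in \eqref{eq:LD} gives $\log L_\Delta=\sum_k(c\delta_1x_k-c^2\delta_1^2/2)+o_p(1)$. Define
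\[
g_k=(\xi_k,\zeta_k)^\top,\qquad a_k=\delta_1\bigl(c_k^2-c,\ c_k\sqrt{2e_k}\bigr)^\top .
\]
The vector $a_k$ is known before the $k$th response, and $g_k\sim N(0,I_2)$ given the past. Subtracting the two expansions gives
\begin{equation}\label{eq:LAN}
\log\frac L{L_\Delta}=\log L_0+\sum_{k=1}^K\Bigl(a_k^\top g_k-\frac{\|a_k\|^2}2\Bigr)+o_p(1).
\end{equation}
Let $t=e_0-e_K$. Since $e_0\le1$, we have $e_0^2-e_K^2\le2t-t^2$. So, for every sequence of queries,
\[
\sum_k\|a_k\|^2\le\delta_1^2(2t-t^2-2ct+Kc^2)\le\delta_1^2\{(1-c)^2+Kc^2\}=\frac{K\delta_1^2}{K+1}=:\sigma_1^2 .
\]

\paragraph{Step 3: the power bound.}
Let $a_{K+1}=(\sigma_1^2-\sum_{k\le K}\|a_k\|^2)^{1/2}$, and let $g_{K+1}\sim N(0,1)$ be independent of the transcript. Define
\[
\tilde L=(L/L_\Delta)\exp(a_{K+1}g_{K+1}-a_{K+1}^2/2).
\]
Then $\E\tilde L=1$ and $Q(\text{reject})=\E[\tilde L\,\mathbf 1\{\text{reject}\}]$. Put $Z=\sum_{k\le K+1}a_k^\top g_k$. Its conditional variances add up to the constant $\sigma_1^2$. Successive conditioning therefore gives $\E(e^{\mathrm isZ}\mid\mathcal F_0)=e^{-s^2\sigma_1^2/2}$ for all real $s$. So $Z\sim N(0,\sigma_1^2)$, independently of $L_0$. By \eqref{eq:L0} and \eqref{eq:LAN},
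\[
\log\tilde L\xrightarrow{d}N(-\sigma^2/2,\sigma^2),\qquad\sigma^2=\gamma\delta^2+\sigma_1^2=\delta^2\,\frac{K+\gamma}{K+1}.
\]
For $\ell=\exp(\sigma z_{1-\alpha}-\sigma^2/2)$, the size bound \eqref{eq:size} gives
\[
Q(\text{reject})\le\ell\alpha+\E(\tilde L-\ell)_+=\ell\alpha+1-\E\min(\tilde L,\ell)\to\Phi(\sigma-z_{1-\alpha}).
\]
Lemma~\ref{lem:reduce} transfers this bound to a sequence of instances satisfying \eqref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{Part (i).}
By continuity, there are $0<t_1<\dots<t_K<t_{K+1}=1$ for which the numbers $b_k=(t_{k+1}-t_k)r(t_k)$ satisfy $\sum_kb_k>a$. Cut the folds at the fractions $t_k$, and take $w_k\propto\sqrt{b_k}$. When $b_k>0$, the shift of fold $k$ satisfies $\nu_k\ge\{1-o_p(1)\}\sqrt{\Lambda b_k}$. By Lemma~\ref{lem:fold}(b) with $D=\Lambda$, the statistic in \eqref{eq:seq} is at least $\{1-o_p(1)\}(\Lambda\sum_kb_k)^{1/2}$. On the other hand, $z_{1-\alpha_N}^2\le2\log(1/\alpha_N)\sim a\Lambda$. So the power tends to one.

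\paragraph{Part (ii), Step 1: the learner.}
Let $\varpi$ be the modulus of continuity of $r$. Fix an integer $J$ and $\varepsilon>0$ such that
\[
a':=\RK(r)+\varpi(3/J)+2\varepsilon^2<a .
\]
Choose $\vartheta_0,\dots,\vartheta_J\ge0$ with $\vartheta_1^2+\dots+\vartheta_j^2=r(j/J)$ for $j\in[J]$ and $\vartheta_0^2=1-r(1)>0$. Use the random features of Appendix~\ref{app:hard} in dimension $J+1$, indexed from $0$, and take $\theta=\sqrt{\Lambda/N}\,\vartheta$. Lemma~\ref{lem:reduce} applies. Under $Q$, column $l$ of $\Psi$ is $\Psi_l=G_l+\vartheta_l\sqrt\Lambda\,v$.

Given a training set, with responses padded by zeros to form $z\in\R^N$, the learner computes
\[
C(z)=\frac{z^\top\Psi_0}{\vartheta_0\sqrt\Lambda\,\|z\|},\qquad j(z)=\min\{J,\lfloor JC(z)^2\rfloor+2\},
\]
with $C(0)=0$. It returns $\sum_{l=1}^{j(z)}\vartheta_l\phi_l$. This is a function of the training set alone, and we call $j(z)$ its stage. Under $Q$,
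\begin{equation}\label{eq:C}
C(z)=\frac{z^\top v}{\|z\|}+\frac{z^\top G_0}{\vartheta_0\sqrt\Lambda\,\|z\|}.
\end{equation}
If $z$ equals $V$ on a fixed set $I$ with $|I|/N\to t$, then $C(z)^2\to t$ in probability. Hence $j(z)\ge Jt$ with probability tending to one. The squared correlation of the fit with $f$ is $r(j(z)/J)$, which is then at least $r(t)$. The law of $(A,R,\Psi)$ in model \eqref{eq:model} does not depend on the shifts, and all functions involved are Gaussian. So every sequence of these instances has learning curve at least $r$.

\paragraph{Step 2: fixing the stages.}
For $\mathbf j=(j_1,\dots,j_K)\in[J]^K$, define the \emph{$\mathbf j$-run} of the test, in which the $k$th response is $\sum_{l=1}^{j_k}\vartheta_l\Psi_l$ whatever the query. The actual run coincides with the $\mathbf j$-run for its own sequence of stages. Within a run, let $q_1,\dots,q_K$ be the Gram--Schmidt basis of the queries, completed by a fixed rule when needed. Put $c_k=v^\top q_k$ and $t_k=\sum_{i\le k}c_i^2$, and set $t_{K+1}=1$.

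The queries of a $\mathbf j$-run are independent of $G_0$, and there are finitely many runs. So the last term in \eqref{eq:C} is $o_p(1)$ for all of their queries simultaneously. The square of the first term is at most $t_k$ at step $k$. With probability tending to one, the actual run therefore satisfies
\begin{equation}\label{eq:stage}
j_k/J\le t_k+3/J\qquad\text{for all }k .
\end{equation}
Let $\mathcal N$ be a finite $\varepsilon$-net of the unit ball of $\R^K$. For $\hat c\in\mathcal N$, let $\mathcal E_{\mathbf j,\hat c}$ be the event that the $\mathbf j$-run rejects, satisfies \eqref{eq:stage}, and has $\|(c_1,\dots,c_K)-\hat c\|\le\varepsilon$. It suffices to show that each of these finitely many events has $Q$-probability tending to zero.

\paragraph{Step 3: a null learner for each event.}
Write $\bar j_k=\max_{i\le k}j_i$ and $\bar j_0=0$. Consider the following learner with memory, which holds independent standard Gaussian vectors $G_1,\dots,G_J$. At its $k$th call, it computes $v_k=\sum_{i\le k}\hat c_iq_i$ from the queries so far. It sets
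\[
\Psi_l=G_l+\vartheta_l\sqrt\Lambda\,v_k\qquad\text{for }\bar j_{k-1}<l\le\bar j_k ,
\]
and returns $\sum_{l=1}^{j_k}\vartheta_l\Psi_l$. For $K=1$ it needs no memory. When the data $(X,A,R)$ follow $P$, the test rejects with probability at most $\alpha_N$ against this learner.

Compare this experiment with the $\mathbf j$-run under $Q$, recording each column $\Psi_l$ when it is first used. The two differ only in the conditional means of these Gaussian columns. Under $Q$, the log-likelihood ratio is therefore
\[
\frac\Lambda2\sum_{k=1}^K(r_k-r_{k-1})\|v-v_k\|^2+O_p(\sqrt\Lambda),
\]
where $r_0=0$ and $r_k=r(\bar j_k/J)$. On $\mathcal E_{\mathbf j,\hat c}$, we have $\|v-v_k\|^2\le1-t_k+\varepsilon^2$. Since $t_k$ is nondecreasing, \eqref{eq:stage} also gives $r_k\le r(t_k)+\varpi(3/J)$. Summation by parts yields
\[
\sum_k(r_k-r_{k-1})(1-t_k)=\sum_k(t_{k+1}-t_k)r_k\le\RK(r)+\varpi(3/J).
\]
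So, outside an event of vanishing probability, the log-likelihood ratio is at most $a'\Lambda/2$ on $\mathcal E_{\mathbf j,\hat c}$. It follows that
\[
Q(\mathcal E_{\mathbf j,\hat c})\le\alpha_Ne^{a'\Lambda/2}+o(1)\to0 .
\]
By Lemma~\ref{lem:reduce}, the power averaged over the shifts tends to zero. The power therefore tends to zero for some deterministic choice of shifts. \qed

\subsection{Proof of Theorem~\ref{thm:series}}

\paragraph{The learning curve.}
For $|I|/N\to t$, equation \eqref{eq:U} gives
\[
\theta^\top U_I=\Lambda t\{1+o_p(1)\},\qquad\|U_I\|^2=N(t^2\Lambda+td)\{1+o_p(1)\}.
\]
So the correlation of the fit with $f$ tends to $\sqrt{r_\lambda(t)}$. Put $x_k=1+\lambda t_k$ and $x_0=1$. Then
\[
\lambda\sum_{k=1}^K(t_{k+1}-t_k)r_\lambda(t_k)=\lambda-\sum_{k=0}^K\Bigl(\frac{x_{k+1}}{x_k}-1\Bigr).
\]
The $K+1$ ratios have product $1+\lambda$. By the arithmetic--geometric mean inequality, the maximum is $\lambda-(K+1)(q-1)$, attained when every ratio equals $q=(1+\lambda)^{1/(K+1)}$.

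\paragraph{The converse.}
Use Appendix~\ref{app:hard} with $m=0$, so that $n=d$, $e_0=1$ and $L_0=1$. Take $\Delta=\lfloor(q-1)d\rfloor$. Put $y_k=1-\eta e_k\in[1/(1+\lambda),1]$, and note that $y_k-y_{k-1}=\eta c_k^2$.

Formula \eqref{eq:L} holds after any number of steps. Under $Q$, the conditional law of step $k$ is therefore its law under $P$ tilted by $\exp(\eta\tau_k^2/2)$, where $\tau_k=\rho_kc_k+\sqrt{e_k}\,\zeta_k$. A Gaussian integration shows that, given the past,
\[
\rho_k^2\sim\frac{y_k}{y_{k-1}}\,\chi^2_{d-k+1},\qquad\tau_k\mid\rho_k\sim N\Bigl(\frac{\rho_kc_k}{y_k},\frac{e_k}{y_k}\Bigr).
\]
Hence $\eta\tau_k^2=d(1/y_{k-1}-1/y_k)+o_p(d)$. Write $x=1/y_K$, and recall that $1/y_0=1+\lambda=q^{K+1}$. Equations \eqref{eq:L} and \eqref{eq:LD}, with Stirling's formula, give
\begin{align*}
\frac2d\log L&=1+\lambda-x+\log x-(K+1)\log q+o_p(1),\\
\frac2d\log L_\Delta&=(q-1)\{(K+1)\log q-\log x\}-Kq\log q+K(q-1)+o_p(1).
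\end{align*}
Subtracting, and using $q\log(x/q)\le x-q$, we obtain
\[
\frac2d\log\frac L{L_\Delta}=1+\lambda-x+q\log\frac xq-K(q-1)+o_p(1)\le\lambda\RK(r_\lambda)+o_p(1).
\]
Choose $a'$ with $\RK(r_\lambda)<a'<a$. By \eqref{eq:size},
\[
Q(\text{reject})\le\alpha_Ne^{a'\lambda d/2}+Q\{\log(L/L_\Delta)>a'\lambda d/2\}\to0 .
\]
Lemma~\ref{lem:reduce} gives the required sequence of instances. \qed

\end{document}
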